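# Byzantine-Robust Decentralized Federated Learning at the Optimal Almost-Sure Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized federated learning (DFL), clients learn by exchanging messages with neighbors that may be malicious. For strongly convex risks, Fang et al. showed that their defense BALANCE brings every benign client to a neighborhood of the minimizer, however many clients are malicious. Their bound has an error floor and does not improve with the number $n$ of benign clients.

We propose NEST (**ne**sted **s**elf-checking **t**eams), which removes both defects. Suppose that the benign clients induce a connected graph. Under every attack, almost surely, the model of every benign client at round $T$ is within squared distance $O(\delta^2\ln\ln T/(\mu^2nT))$ of the minimizer for all large $T$. Here $\delta^2$ is the gradient variance and $\mu$ is the strong convexity parameter. The constant is universal, and this rate is optimal even without an attack. The result holds in every dimension and for any number of malicious clients. It follows from a finite-time bound whose attack term is summable over time scales. We also prove matching bounds on the cumulative risk.

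## 1 Introduction

Federated learning trains a model on data that stay with the clients. DFL does so without a server, so each client must decide for itself which messages to believe. This is hard when most of its neighbors may be malicious and it does not know how many are.

Fang et al. [1] proposed BALANCE for this setting. A client accepts a neighbor's model only if it is close to its own. For a $\mu$-strongly convex, $L$-smooth risk $F$, their Theorem 1 gives every benign client $i$ the guarantee

$$
\mathbb E[F(w_i^T)-F(w^*)]\le(1-\mu\eta)^T[F(w_i^0)-F(w^*)]+\frac{2L\eta\delta^2}{\mu}+\frac{2\gamma\rho\psi(1-\alpha)}{\mu\eta}.\tag{1}
$$

Here $\eta$ is the learning rate, $\gamma$ is the acceptance threshold, $1-\alpha$ is the weight given to neighbors, and $\psi,\rho$ are assumed bounds on the models and gradients.

The last term of (1) does not decay with $T$, and it grows when $\eta$ is reduced. Moreover, no term depends on $n$, so the bound is best when the client ignores its neighbors.

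There is an obstacle to doing better. For any round $T$ chosen in advance, an attacker can force an error of order $\delta^2/(\mu T)$, which is the error of training alone (Theorem 3(b)). This suggests that collaboration cannot help.

**Our work:** We show that the attacker cannot keep doing this. Each attack leaves a little evidence in the client's own data, and the evidence adds up across time scales. The difficulty is that an attacker may behave well for a long time to regain trust. NEST prevents this by using proposals that move the client's model only when it is far from the minimizer. A benign proposal of this kind almost never hurts, so the attacker cannot build up credit against it. Our contributions are as follows.

- We replace the noise term of (1) by $O(L\delta^2\ln\ln T/(\mu^2nT))$ and its attack term by $\beta_\ell/T$. Here $\ell\approx\log_{16}T$ and $\sum_\ell\mathbb E\beta_\ell<\infty$. Thus only finitely many time scales can be spoiled.
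- We bound each benign client's cumulative excess risk by $\frac{\delta^2}{2\mu n}\ln T$ plus a term independent of $T$.
- We prove that the almost-sure rate in squared distance, the constant $\frac12$, and the dependence of the attack budget on $n$ and the maximum degree are optimal.

## 2 Preliminaries and Related Work

**Notations:** $\|\cdot\|$ is the Euclidean norm, and $\Pi_{\mathcal K}$ is the projection onto a convex set $\mathcal K$. The letters $C,c$ denote positive universal constants that may change between occurrences. We write $\mathrm{gap}(w)=F(w)-F(w^*)$, $\kappa=L/\mu$ and $\sigma=\delta/\mu$.

### 2.1 Decentralized Federated Learning (DFL)

The clients are the vertices of a fixed undirected graph $\mathcal G$. They seek the minimizer $w^*$ of $F:\mathbb R^d\to\mathbb R$. In round $t$, client $i$ draws one mini-batch $\zeta_i^t$, on which it can evaluate stochastic gradients $g(w,\zeta_i^t)$. It may then send one vector and a short header to each neighbor.

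### 2.2 Byzantine-robust DFL Methods

Table 1 lists the closest guarantees. Robust gossip [2, 3] handles heterogeneous data but limits the weight of malicious neighbors. Zhang et al. [4] obtain exact convergence and linear speedup for non-convex objectives by identifying a malicious minority whose data follow other distributions.

Checking messages against trusted data allows a malicious majority [5, 6, 7]. The bounds of [6] contain a term $\widetilde O(1/N)$ for $N$ trusted samples. A DFL client can trust only its own samples, so this term is of the order of the error of training alone.

| Method | Malicious clients allowed | Gain from $n$ benign clients |
|---|---|---|
| BALANCE [1] | any number | none, with an error floor |
| Robust gossip [2, 3] | limited by the graph spectrum | limited by the malicious weight |
| DRSGD-ByMI [4] | a minority, in a contamination model | linear |
| Bant [6] (with a server) | all but one | limited by the trusted sample |
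| NEST | any number | linear, outside finitely many time scales |

*Table 1: Comparison of guarantees.*

In online learning, Dong et al. [8] obtain logarithmic stochastic regret with a server and robust aggregation. Christiano [9] proves $\sqrt T$-type regret for every set of honest users of a public bulletin board. Our teams follow his idea of competing with every possible honest set. We know of no published result that gives the almost-sure rate of Theorem 1 against a malicious majority.

### 2.3 Techniques from Earlier Work

Our weight update is a truncated form of Prod [10], applied to quadratic surrogate losses as in MetaGrad [11]. Playing a fixed point of a mixture of maps comes from [12, 13]. The anchors run the logarithmic-regret method of [14], and our SGD schedule follows [15]. We boost confidence with the selection rule of Nemirovski and Yudin (see [16]) and with a tournament in the spirit of [17]. The necessity of an iterated logarithm in sequential problems goes back to Farrell [18].

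## 3 Problem Statement

**Threat Model:** A fixed set $\mathcal B$ of $n$ clients is benign. The other clients, whose number is unrestricted, may collude and send arbitrary messages. They may send different messages to different neighbors and alter anything they relay.

**Attacker's Knowledge:** The attacker knows $F$, $w^*$, the graph, the algorithm and every mini-batch drawn so far. It does not know future mini-batches. The analysis of (1) also needs this, since it treats gradients as unbiased at models that the attacker has influenced.

**Defender's Knowledge and Goal:** A client knows $\mu$, $L$, $\delta$ and an upper bound $\Delta\ge1$ on the degrees of benign clients. It does not know $\mathcal G$, $n$ or the number of its malicious neighbors. We use no signatures or global identities. The goal is for every benign client to learn as fast as if it held the data of all benign clients.

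## 4 The NEST Algorithm

We describe the algorithm of one benign client $i$ and mostly drop the index $i$. The client asks groups of other clients, called teams, for gradients. Small teams then judge the proposals of larger ones. Put $\Lambda=(\Delta+1)^3$.

**Schedule:** Time is divided into epochs $\ell=3,4,\dots$. Epoch $\ell$ has $4^\ell$ stages. A stage has $2^\ell$ rounds for sending queries, $m_\ell=4^\ell$ sampling rounds, and $2^\ell$ rounds for replies. Hence epoch $\ell$ ends between rounds $16^\ell$ and $2\cdot16^\ell$.

We number all stages consecutively by $b\ge1$ and write $m_b$ for the value of $m_\ell$ in stage $b$. Let $N_1=256$ and $N_{b+1}=N_b+m_b$.

**SGD routine:** $\mathrm{SGD}(w,M)$ starts at $w$ and takes $M$ steps of size $1/(2L)$. It then takes steps of size $2/(\mu(\tau+4\kappa))$ for $\tau=1,\dots,M$. It returns the average of the last $M$ query points, with weights proportional to $\tau+4\kappa-1$.

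**Local reference:** Like BALANCE, NEST uses a local model as a reference. Let $\mathbf c_3=w_i^0$. During epoch $\ell-1$, the client runs $\mathrm{SGD}(w_i^0,16^{\ell-2})$ seven times on disjoint sets of its own mini-batches. The reference $\mathbf c_\ell$ is the output whose distance to its fourth nearest output, counting itself, is smallest. The trust region $\mathcal K_\ell$ is the ball with center $\mathbf c_\ell$ and radius $r_\ell=\sigma\sqrt\ell\,4^{-\ell}$.

**Teams:** A team $S$ of size $s$ is a word in $\{0,\dots,\Delta\}^{3(s-1)}$. It describes a walk from $i$, in which letter $0$ means "stay" and letter $j\ge1$ means "move to the $j$-th neighbor". The members are the clients at positions $0,3,\dots,3(s-1)$.

The team $\{i\}$ of size one is always *active*. A team of size $s\ge2$ is active in epoch $\ell$ if $\Lambda^{4s}\le2^\ell$.

To query an active team at a point $w$, the client sends $w$ along the walk. The reply $G_S(w)$ is meant to be the average of $g(w,\zeta)$ over the members' mini-batches in the sampling rounds of the stage. A missing reply counts as zero.

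A team is *proper* if its whole walk is benign and its members are distinct. The client does not know which teams are proper.

**Proposals:** For each active team $S$ of size $s$, the client keeps an anchor and a ball.

The *anchor* $z_S$ is a point, initially $\mathbf c_\ell$ when $S$ becomes active in epoch $\ell$.

The *ball* for epoch $\ell+1$ is computed during epoch $\ell$. Let $q=q_\ell=2\lceil2\log_2(\ell+1)\rceil+1$ and $M=M_\ell=\lfloor4^{\ell-1}/q_\ell\rfloor\ge1$.

1. Run $\mathrm{SGD}(\mathbf c_\ell,M)$ a total of $q$ times in sequence, with one query to $S$ per stage.
2. For every pair $v,v'$ of outputs in parallel, spend $q$ further blocks of $M$ stages estimating $F(v')-F(v)$. Using one stage for each $\tau$, a block gives the estimate
$$\frac1M\sum_{\tau=1}^M\Big\langle G_S\big(v+\tfrac\tau M(v'-v)\big),\,v'-v\Big\rangle .$$
The point $v$ wins if most of the $q$ estimates are positive. Otherwise $v'$ wins.
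3. Take an output with the most wins and project it onto $\mathcal K_{\ell+1}$. This is the center of the ball. Its radius is $64\sigma/\sqrt{s\,m_\ell M_\ell}$.

These steps take $3qM\le4^\ell$ stages.

**Aggregation:** An active team $S$ of size $s$ has the following *slots*. Each slot $a$ defines a map $p_a:\mathcal K_\ell\to\mathcal K_\ell$.

- The anchor slot has $p_a(w)=z_S$.
- The ball slot projects $w$ onto the ball of $S$. In the first active epoch of $S$, it returns $z_S$ instead.
- Each team $S'$ that extends the word $S$ and has size in $(s,2s]$ gives a slot. It has $p_a(w)=y_{S'}(w)$ if $S'$ is active and $p_a(w)=z_S$ otherwise.

There are at most $2+2\Lambda^s\le\Lambda^{2s}$ slots. The client keeps a distribution $\pi_S$ on them, initially uniform, and defines recursively

$$y_S(w)=\sum_a\pi_S(a)\,p_a(w).$$

Expanding the recursion gives $y_{\{i\}}=\sum_j\omega_j\Pi_{B_j}$. This is a convex combination of projections onto balls $B_j$ centered in $\mathcal K_\ell$, where an anchor counts as a ball of radius zero.

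The *working point* $x$ of a stage minimizes $\sum_j\omega_j\,\mathrm{dist}(w,B_j)^2$ over $\mathcal K_\ell$, with ties broken by distance to $\mathbf c_\ell$. This convex function has gradient $2(w-y_{\{i\}}(w))$. The optimality condition therefore gives

$$x=\Pi_{\mathcal K_\ell}\big(y_{\{i\}}(x)\big)=y_{\{i\}}(x).\tag{2}$$

**Algorithm 1: NEST, epoch $\ell$ at client $i$.**

1. Project all anchors onto $\mathcal K_\ell$.
2. In each stage $b$ of the epoch:
   - Compute the working point $x=x^b$. Abbreviate $y_S=y_S(x)$ and $p_a=p_a(x)$.
   - Query every active team $S$ at $x$ and set $u_S=x-G_S(x)/\mu$.
   - For each slot $a$ of an active team $S$ of size $s$, compute
   $$\xi_a=\frac{s\,m_b}{8\sigma^2}\Big(2\langle u_S-y_S,\,p_a-y_S\rangle-\tfrac12\|p_a-y_S\|^2\Big).$$
   Multiply $\pi_S(a)$ by $1+\max\{\xi_a,-\frac12\}$ and renormalize $\pi_S$.
   - Set $z_S\leftarrow\Pi_{\mathcal K_\ell}\big(z_S+\frac{m_b}{N_{b+1}}(u_S-z_S)\big)$.
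3. Meanwhile, compute the next reference and balls, and serve other clients' queries. All these tasks use the same mini-batches.
4. Throughout the next epoch, let the model $w_i^t$ be the average of this epoch's working points. In epoch 3, the model is $w_i^0$.

**Complexity analysis:** A query packet carries the unused part of its word. Each client that receives it records the index of the neighbor it came from, or $0$ for a "stay". The recorded and unused letters together form a word of the original length.

A client keeps at most one packet for each such word, hop count and query index, and replies retrace the route. The receiver itself records the last index. By induction on the hop count, the attacker cannot displace a packet whose route is entirely benign.

If a team of size at least two is active, then $\ell\ge24$. There are at most $\ell/4$ hops, $2^{\ell/4}$ words and $q_\ell^2$ queries per team. Delivery therefore takes at most $\frac\ell4q_\ell^22^{\ell/4}\le2^\ell$ rounds, with one vector per neighbor per round. In round $t$, headers have $O(\log t)$ bits, and a client evaluates $t^{1/16}\,\mathrm{polylog}(t)$ gradients on its one mini-batch.

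## 5 Theoretical Performance Analysis

We use the assumptions of [1], with the independence of the data made explicit. We do not assume bounded models or gradients.

**Assumption 1.** $F$ is $\mu$-strongly convex on $\mathbb R^d$.

**Assumption 2.** $\nabla F$ is $L$-Lipschitz.

**Assumption 3.** The benign mini-batches of each round are independent of one another and of the past. For every $w$, they satisfy $\mathbb E\,g(w,\zeta)=\nabla F(w)$ and $\mathbb E\|g(w,\zeta)-\nabla F(w)\|^2\le\delta^2$, where $\delta>0$.

**Assumption 4.** The subgraph $\mathcal G_B$ induced by $\mathcal B$ is connected.

For a benign client $i$, put $R=\|w_i^0-w^*\|$ and

$$A=\frac{\delta^2}{\mu}\big(\ln(\Delta+1)+\kappa^2\big)+\kappa^4\mu R^2 .$$

**Theorem 1 (The Strongly Convex Setting).** *Under Assumptions 1–4, fix any attack, any $i\in\mathcal B$ and any $1\le k\le n$. There are random variables $\beta_3,\beta_4,\ldots\ge0$ with*

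$$\sum_\ell\mathbb E\beta_\ell\le CA\ln(2k)$$

*such that, for every epoch $\ell$ and every round $T\ge3$ in it,*

$$
\frac\mu2\|w_i^T-w^*\|^2\le C\frac{\delta^2\ln\ln T}{\mu kT}+\frac{\beta_\ell}{T},
\qquad
\mathrm{gap}(w_i^T)\le C\frac{L\delta^2\ln\ln T}{\mu^2kT}+\frac{\beta_\ell}{T}.\tag{3}
$$

*In particular, almost surely,*

$$\limsup_{T\to\infty}\frac{T\,\|w_i^T-w^*\|^2}{\ln\ln T}\le C\frac{\delta^2}{\mu^2n}.\tag{4}$$

*Moreover, for every $T\ge3$,*

$$\mathbb E\,\mathrm{gap}(w_i^T)\le C\kappa LR^2e^{-cT/\kappa}+C\frac{L\delta^2\ln T}{\mu^2T}.\tag{5}$$

*Proof.* See Appendix A. ∎

Bound (5) keeps the exponential transient of (1) and the noise term that (1) has at $\eta=\ln T/(\mu T)$. It has no attack term. Bound (3) with $k=n$ adds the linear speedup.

For $k=n$, call an epoch *spoiled* if $\beta_\ell>\delta^2/(\mu n)$. When $\kappa=O(1)$ and $R=O(\sigma)$, the expected number of spoiled epochs in an infinite run is $O(n\ln(2n)\ln(\Delta+1))$.

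The factor $\ln\ln T$ disappears when errors are summed over time. Let $x_i^t$ be the working point in use during round $t$.

**Theorem 2 (Cumulative Risk).** *In the setting of Theorem 1, for every $T\ge1$,*

$$\sum_{t=1}^T\mathbb E\,\mathrm{gap}(x_i^t)\le\frac{\delta^2}{2\mu k}\ln T+CA\ln(2k).$$

*Proof.* See Appendix B. ∎

Our lower bounds use $d=1$ and the loss $\frac\mu2(w-\zeta)^2$ with $\zeta\sim\mathcal N(\theta,\sigma^2)$. Then $L=\mu$ and $w^*=\theta$. The algorithm may know the graph and use unlimited communication. Its estimate $w^t$ at a given client is chosen before the samples of round $t$ are drawn.

**Theorem 3 (Lower Bounds).** *The following hold for every $n$ and every algorithm.*

*(a) Suppose there are no malicious clients. For almost every $\theta$, almost surely,*

$$\limsup_{T\to\infty}\frac{T|w^T-\theta|^2}{\ln\ln T}\ge\frac{\delta^2}{2\mu^2n}.$$

*If $\theta\sim\mathcal N(0,\sigma^2)$, then also $\sum_{t\le T}\mathbb E\,\mathrm{gap}(w^t)\ge\frac{\delta^2}{2\mu n}\ln T$.*

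*(b) For every $T$, there is an instance on a path, satisfying Assumptions 1–4, in which a benign client has $\mathbb E\,\mathrm{gap}(w^T)\ge\delta^2/(16\mu T)$.*

*(c) For every $\Delta\ge3$, there is a random instance satisfying Assumptions 1–4, with $\theta\in[0,\sigma]$ and degrees at most $\Delta$, in which a fixed benign client has*

$$\mathbb E\,\mathrm{gap}(w^t)\ge\frac{\delta^2}{2048\,\mu\,t\,(2+\log_{\Delta-1}t)}\qquad\text{for all }t\ge1.$$

*Consequently, for fixed $\Delta$ and large $n$, any bound of the form (3) with $k=n$ must have $\sum_\ell\mathbb E\beta_\ell\ge c\frac{\delta^2}{\mu}\ln\Delta\ln n$ on some instance.*

*Proof.* See Appendix C. ∎

**Remark.** By part (a), the rate (4) is optimal up to a universal constant. The same part with $n=1$ shows that (4) beats every method of training alone by a factor of order $n$. Part (b) shows that $\beta_\ell$ cannot be dropped at any prescribed round. Part (c) shows that the factor $\ln\Delta\ln n$ in its total is necessary.

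**Remark.** Suppose $\kappa=O(1)$, $\mathbb ER^2\le\sigma^2$ and $T\ge\Delta\ge3$. Apply Theorem 2 with $k=\min\{n,\lceil\ln T/\ln\Delta\rceil\}$, and sum part (c) over $t$. Together with part (a), this shows that the best possible worst-case cumulative risk is

$$\Theta\!\left(\frac{\delta^2}{\mu}\left[\frac{\ln T}{n}+\ln\Delta\cdot\ln\Big(1+\frac{\ln T}{\ln\Delta}\Big)\right]\right).$$

## 6 Discussion and Limitations

**The speedup arrives slowly:** NEST first uses teams of size $k\ge2$ around round $(\Delta+1)^{48k}$. We have not optimized the exponent. Theorem 3(c) shows that, in the worst case, every algorithm needs $\Delta^{\Omega(k)}$ rounds to gain a large factor $k$. Our results describe what is possible in this threat model, and we make no empirical claim.

**Costs relative to BALANCE:** NEST uses no more samples or transmitted vectors. It does evaluate more gradients, solve a convex problem in each stage, and require $\delta$ and $\Delta$. Answering gradient queries may also reveal more about a client's data.

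**Scope:** We improve the strongly convex theorem of [1]. We do not treat its non-convex theorem or non-IID data. The bound on $\mathrm{gap}$ in (3) has the same factor $L/\mu^2$ as (1) with the learning rate above. We have not shown that this extra factor $\kappa$ is necessary.

## 7 Conclusion and Future Work

Connected benign clients can attain the almost-sure rate of centralized learning on their pooled data, whatever the number of malicious clients. The attacker can choose when to cause damage, but its total budget is finite. It remains open whether (4) can be achieved with a bounded number of gradient evaluations per round.

## A Proof of Theorem 1

The lemmas used here are proved in Appendix D. Let $\mathcal F_b$ be the history before the sampling rounds of stage $b$. Define

$$X_\ell=\|\mathbf c_\ell-w^*\|,\qquad \vartheta^b=x^b-\frac{\nabla F(x^b)}{\mu},\qquad \phi_b(y)=\frac{\mu m_b}{2}\|y-\vartheta^b\|^2 .$$

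For every $p$, strong convexity gives

$$\phi_b(x^b)-\phi_b(p)=m_b\Big(\langle\nabla F(x^b),x^b-p\rangle-\frac\mu2\|x^b-p\|^2\Big)\ge m_b\big(F(x^b)-F(p)\big).\tag{6}$$

**Step 1: a chain of proper teams.** The vertices of a finite connected graph can be ordered, starting from any vertex, so that consecutive vertices are at distance at most three [19]. Applying this to $\mathcal G_B$ gives client $i$ a proper team $S$ of size $k$. Let $J=\lceil\log_2k\rceil$. For $0\le j\le J$, let $S_j$ be the prefix of $S$ of size $s_j=\min\{2^j,k\}$.

For $j<J$, let $a_j$ be the slot of $S_j$ given by $S_{j+1}$. Let $a_J$ be either the anchor slot or the ball slot of $S$. Define $\tilde p^b=p_{a_J}(x^b)$ if $S$ is active in stage $b$. Otherwise let $\tilde p^b$ be the anchor of the largest active $S_j$.

By (2) and the definition of the slots, the following sum telescopes:

$$\phi_b(x^b)-\phi_b(\tilde p^b)=\sum_{j:\ S_j\text{ active}}\big[\phi_b(y_{S_j})-\phi_b(p_{a_j})\big].$$

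Applying Lemma 4 to each $S_j$ gives, for every $B$,

$$\mathbb E\sum_{b\le B}\big[\phi_b(x^b)-\phi_b(\tilde p^b)\big]\le CA\ln(2k).\tag{7}$$

For $j<J$, the anchor of $S_j$ serves as $\tilde p^b$ during an initial segment of its active stages. These stages have $\ell<8s_j\log_2\Lambda$, so $\ln N_{b+1}\le Cs_j\ln\Lambda$. By Lemma 5, replacing this anchor by $w^*$ in (7) costs at most $CA$.

Now choose the ball slot as $a_J$, and let $\ell_S$ be the first active epoch of $S$. In that epoch the slot returns the anchor of $S$. Since $\ell_S\le4k\log_2\Lambda+1$, replacing it by $w^*$ also costs at most $CA$.

Let $p^b=w^*$ in epochs $\ell\le\ell_S$. In later epochs, let $p^b$ be the projection of $x^b$ onto the ball of $S$. Then (6) and (7) give

$$\mathbb E\sum_{b\le B}m_b\big[F(x^b)-F(p^b)\big]\le CA\ln(2k).\tag{8}$$

**Step 2: an accurate ball never hurts.** Put $\varrho_3=0$ and $\varrho_\ell=64\sigma/\sqrt{k\,m_{\ell-1}M_{\ell-1}}$ for $\ell\ge4$. Then

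$$\varrho_\ell^2\le\frac{C\sigma^2\ln\ell}{k\,16^\ell}.$$

In an epoch $\ell>\ell_S$, the ball of $S$ has radius $\varrho=\varrho_\ell$ and some center $o$. Call the epoch *sound* if $\mathrm{gap}(o)\le\mu\varrho^2/8$. This implies $\|o-w^*\|\le\varrho/2$.

Consider a stage of a sound epoch. If $x$ is in the ball, then $p=x$. Otherwise $p=(1-\tau)x+\tau o$ with $\tau=1-\varrho/\|x-o\|$, and convexity gives

$$F(x)-F(p)\ge\tau\big(F(x)-F(o)\big).$$

The right side is nonnegative, because $\|x-w^*\|>\varrho/2$ implies $\mathrm{gap}(x)\ge\mu\varrho^2/8$.

If moreover $\|x-w^*\|>3\varrho$, then $\tau\ge3/5$ and $\mathrm{gap}(o)\le\mathrm{gap}(x)/36$. In that case $F(x)-F(p)\ge\mathrm{gap}(x)/2$.

Let $U_\ell$ be the event that $\ell>\ell_S$ and epoch $\ell$ is not sound. Every $p\in\mathcal K_\ell$ has $\mathrm{gap}(p)\le\frac L2(r_\ell+X_\ell)^2$. Hence every stage $b$ of every epoch $\ell$ satisfies

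$$\mathrm{gap}(x^b)\,\mathbf 1\{\|x^b-w^*\|>3\varrho_\ell\}\le2\big[F(x^b)-F(p^b)\big]+L(r_\ell+X_\ell)^2\,\mathbf 1_{U_\ell}.\tag{9}$$

**Step 3: unsound epochs.** Let $\epsilon_\ell=\mathbb E[X_\ell^2\mathbf 1\{X_\ell>r_\ell/2\}]$. Then

$$\mathbb E\big[(r_\ell+X_\ell)^2\mathbf 1_{U_\ell}\big]\le9\epsilon_\ell+\tfrac94r_\ell^2\Pr(U_\ell,\ X_\ell\le r_\ell/2).$$

Suppose $2^\ell\ge C_1\kappa$ for a large universal constant $C_1$. Then $\varrho_\ell\le r_\ell$. If $X_\ell\le r_\ell/2$ and the tournament winner has gap at most $\mu\varrho_\ell^2/8$, the winner already lies in $\mathcal K_\ell$, and the epoch is sound. By Lemma 3, the last probability is therefore at most

$$\Pr(X_{\ell-1}>r_{\ell-1})+C\ell^{-3}\le\epsilon_{\ell-1}/r_{\ell-1}^2+C\ell^{-3}.$$

For the $O(\ln(2\kappa))$ earlier epochs, we bound it by one. Since $16^\ell r_\ell^2=\sigma^2\ell$ and $r_\ell\le r_{\ell-1}$, Lemma 2 yields

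$$L\sum_\ell16^\ell\,\mathbb E\big[(r_\ell+X_\ell)^2\mathbf 1_{U_\ell}\big]\le CL\big(\sigma^2\ln^2(2\kappa)+\kappa^2R^2\big)\le CA.\tag{10}$$

**Step 4: conclusion.** Let $Y_\ell$ be the sum, over the stages of epoch $\ell$, of $m_b$ times the left side of (9). By (8)–(10) and monotone convergence,

$$\sum_\ell\mathbb EY_\ell\le CA\ln(2k).$$

Let $T$ be in epoch $\ell\ge4$. Split the working points of epoch $\ell-1$ according to whether they lie within $3\varrho_{\ell-1}$ of $w^*$. Jensen's inequality and $\frac\mu2\|x-w^*\|^2\le\mathrm{gap}(x)\le\frac L2\|x-w^*\|^2$ give

$$\frac\mu2\|w_i^T-w^*\|^2\le\frac{9\mu}2\varrho_{\ell-1}^2+\frac{Y_{\ell-1}}{16^{\ell-1}},\qquad \mathrm{gap}(w_i^T)\le\frac{9L}2\varrho_{\ell-1}^2+\frac{Y_{\ell-1}}{16^{\ell-1}}.$$

Since $16^{\ell-1}\le T\le2\cdot16^\ell$, this proves (3) with $\beta_\ell=32Y_{\ell-1}$. For the first epoch, take $\beta_3=16^3LR^2$.

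The sum $\sum_\ell\beta_\ell$ has finite expectation, so $\beta_\ell\to0$ almost surely. Taking $k=n$ gives (4).

Finally, $w_i^T\in\mathcal K_{\ell-1}$ for $\ell\ge4$. Thus $\mathbb E\,\mathrm{gap}(w_i^T)\le L(r_{\ell-1}^2+\mathbb EX_{\ell-1}^2)$, and Lemma 2 gives (5). In the first epoch, (5) follows from $\mathrm{gap}(w_i^0)\le LR^2/2$. ∎

## B Proof of Theorem 2

Choose the anchor slot as $a_J$ in (7), and let $B$ be the stage containing round $T$. Then $N_{B+1}\le CT$.

Replace the anchors of $S_0,\dots,S_{J-1}$ by $w^*$ as in Step 1, and apply Lemma 5 to the anchor of $S$. By (6),

$$\mathbb E\sum_{b\le B}m_b\,\mathrm{gap}(x^b)\le\frac{\delta^2}{2\mu k}\ln T+CA\ln(2k).$$

This covers the sampling rounds. Epoch $\ell$ has $2\cdot8^\ell$ other rounds. By Lemma 2, these contribute at most $L\sum_\ell8^\ell\,\mathbb E(r_\ell+X_\ell)^2\le CA$ in total. ∎

## C Proof of Theorem 3

**Part (a).** Let $\theta\sim\mathcal N(0,\sigma^2)$. Given all samples before round $t$, its variance is $\sigma^2/(1+n(t-1))\ge\sigma^2/(nt)$. Multiplying by $\mu/2$ and summing proves the second claim.

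For the first claim, let $\mathcal H_j$ be generated by the algorithm's random seeds and all samples up to round $2^j$. Put $\hat\theta_j=\mathbb E[\theta\mid\mathcal H_j]$. Given $\mathcal H_j$, the increment $\hat\theta_{j+1}-\hat\theta_j$ is centered Gaussian with variance $(1+o(1))\sigma^2/(n2^{j+1})$.

Let $I_j$ be the interval centered at $w^{2^j}$ with squared half-length $\sigma^2\ln j/(n2^{j+1})$. Among intervals of a given length, a Gaussian puts the most mass on the one centered at its mean. Hence

$$\Pr(\hat\theta_{j+1}\notin I_j\mid\mathcal H_j)\ge j^{-1/2-o(1)}.$$

By the conditional Borel–Cantelli lemma, $\hat\theta_{j+1}\notin I_j$ infinitely often, almost surely.

Fix $j_0$, and let $E$ be the event that $\theta\in I_j$ for all $j\ge j_0$. Whenever $j\ge j_0$ and $\hat\theta_{j+1}\notin I_j$, symmetry of the posterior gives $\Pr(E\mid\mathcal H_{j+1})\le1/2$. The full sample sequence determines $\theta$, so Lévy's zero–one law gives $\Pr(E\mid\mathcal H_j)\to\mathbf 1_E$. Hence $\Pr(E)=0$.

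Thus $\theta\notin I_j$ infinitely often, almost surely. The claim follows from $\ln j\sim\ln\ln2^j$ and Fubini's theorem.

**A two-point bound.** Suppose two instances have parameters at distance $h$, and the data distributions differ only in $N$ samples. By Pinsker's inequality, their total variation distance is at most $\sqrt Nh/(2\sigma)$. The two squared errors of any estimate sum to at least $h^2/2$. Integrating against the smaller of the two densities gives

$$\text{average mean squared error}\ \ge h^2/8\qquad\text{if }\sqrt N\,h\le\sigma.\tag{11}$$

**Part (b).** Take a path of $2n-1$ clients, all running the algorithm. The left $n-1$ clients draw samples with mean $0$, and the right $n-1$ draw samples with mean $h=\sigma/\sqrt T$. The middle client has mean $\theta\in\{0,h\}$. It is benign together with the side that shares its mean.

Only the middle client's data differ between the two instances. Apply (11) with $N\le T$ and multiply by $\mu/2$.

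**Part (c).** Let $D=\Delta-1$. In the infinite $D$-ary tree, give the root, at level 1, the interval $[0,\sigma]$. Divide the interval of each vertex equally among its children.

Every vertex independently selects a uniformly random child. Following the selections from a vertex $v$ gives nested intervals that shrink to a point $\theta_v$. This point is uniform in the interval of $v$.

The clients are the vertices of the first $n$ levels. Client $v$ runs the algorithm on samples from $\mathcal N(\theta_v,\sigma^2)$. The benign clients are the $n$ vertices on the selected path from the root, and they share the root's parameter $\theta$. We bound the error of the root.

Fix $t$. Let $s\ge1$ be the least integer with $\chi:=D^s/(2\sqrt{st})\ge1$. Minimality gives $\chi<D$. Also $s\le2+\log_Dt$, since $D^s\ge2s$ and hence $D^s\ge2t$ suffices. Put

$$j=\max\{1,\lfloor\chi/2\rfloor\},\qquad a=\sigma D^{-s}.$$

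Then $\chi/4\le j\le\min\{\chi,D/2\}$.

Condition on all selections except that of the level-$s$ vertex on the root's path. Now $\theta$ is uniform on $D$ known values $\theta_1,\dots,\theta_D$, which lie in consecutive intervals of length $a$. At most $s$ clients have data that depend on the remaining selection.

For $u\le D-j$, the distance $h=\theta_{u+j}-\theta_u$ is at most $2ja\le\sigma/\sqrt{st}$, so (11) applies to this pair. Averaging over the conditioning gives $\mathbb Eh=ja$, and so $\mathbb Eh^2\ge j^2a^2$. Each index occurs in at most two pairs. Therefore

$$\mathbb E|w^t-\theta|^2\ge\frac{D-j}{D}\cdot\frac{j^2a^2}{8}\ge\frac{\chi^2a^2}{256}=\frac{\sigma^2}{1024\,st}.$$

Multiplying by $\mu/2$ proves the first claim.

For the second claim, take $T=16^\ell\le D^{\sqrt n}$, which lies in epoch $\ell$. For fixed $\Delta$ and large $n$, the first term of (3) is at most half of the lower bound just proved. Hence

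$$\mathbb E\beta_\ell\ge\frac{c\,\delta^2}{\mu\,(2+\ell\log_D16)}.$$

Summing over these $\ell$ gives $c\frac{\delta^2}{\mu}\ln\Delta\ln n$. ∎

## D Useful Technical Lemmas

**Lemma 1 (SGD).** *With unbiased gradients of variance at most $\varsigma^2$, the output of $\mathrm{SGD}(w,M)$ has expected gap at most*

$$2L\|w-w^*\|^2e^{-M/(2\kappa)}+\frac{4\varsigma^2}{\mu M}.$$

*Proof.* Let $a$ and $f$ be the expected squared distance to $w^*$ and the expected gap before a step of size $\eta\le1/(2L)$. By strong convexity and $\|\nabla F\|^2\le2L\,\mathrm{gap}$, the expected squared distance after the step is at most

$$(1-\mu\eta)a-\eta f+\eta^2\varsigma^2.$$

The second part of the routine therefore starts with $a_1\le\|w-w^*\|^2e^{-M/(2\kappa)}+\varsigma^2/(2\mu L)$. In its step $\tau$, writing $j=\tau+4\kappa$, we have

$$(j-1)f_\tau\le\frac\mu2\big[(j-1)(j-2)a_\tau-j(j-1)a_{\tau+1}\big]+\frac{2\varsigma^2}\mu .$$

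The sum over $\tau$ is at most $8\mu\kappa^2a_1+2M\varsigma^2/\mu$. The total weight is at least $\max\{4\kappa,\,M(M+2\kappa)/2\}$. Divide by it and apply Jensen's inequality. ∎

**Lemma 2 (Reference).** *Let $v_\ell=\sigma^216^{-\ell}+\kappa R^2\exp(-16^\ell/(512\kappa))$ and $\epsilon_\ell=\mathbb E[X_\ell^2\mathbf 1\{X_\ell>r_\ell/2\}]$. Then $\mathbb EX_\ell^2\le Cv_\ell$, and each of*

$$\sup_\ell16^\ell\,\mathbb EX_\ell^2,\qquad\sum_\ell16^\ell\epsilon_\ell,\qquad\sum_\ell8^\ell\,\mathbb E(r_\ell+X_\ell)^2$$

*is at most $C(\sigma^2+\kappa^2R^2)$.*

*Proof.* Let $\ell\ge4$. By Lemma 1, the seven independent outputs have mean squared error at most $Cv_\ell$.

Suppose four outputs lie within $h$ of $w^*$. Then the selected output has four outputs within distance $2h$ of it. The two sets of four intersect, so $X_\ell\le3h$.

By Markov's inequality and independence, $\Pr(X_\ell>3h)\le C(v_\ell/h^2)^4$. Integration gives $\mathbb EX_\ell^6\le Cv_\ell^3$. This also holds for $X_3=R$. Consequently $\mathbb EX_\ell^2\le Cv_\ell$ and $\epsilon_\ell\le C\min\{v_\ell,\,v_\ell^3/r_\ell^4\}$.

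Considering which term of $v_\ell$ is larger, we get

$$\epsilon_\ell\le C\sigma^216^{-\ell}\ell^{-2}+C\kappa R^2\exp\big(-16^\ell/(512\kappa)\big).$$

All three bounds now follow from $\sum_\ell16^\ell\exp(-16^\ell/(512\kappa))\le C\kappa$. ∎

**Lemma 3 (Tournament).** *There is a universal constant $C_0$ with the following property. Let $S$ be a proper team of size $s$ that is active in an epoch $\ell$ with $2^\ell\ge C_0\kappa$. Put $\varepsilon=\delta^2/(\mu s\,m_\ell M_\ell)$. Condition on any history before this epoch with $X_\ell\le r_\ell$. With probability at least $1-C\ell^{-3}$, the tournament winner has gap at most $512\varepsilon$.*

The value $512\varepsilon$ is $\mu/8$ times the squared radius of the resulting ball.

*Proof.* Replies of $S$ are unbiased and have variance at most $\delta^2/(sm_\ell)$. We have $s\le\ell$. For large $C_0$, we also have $M\ge32\kappa$ and $2\kappa\ell^2\le e^{M/(2\kappa)}$. Thus $2Lr_\ell^2e^{-M/(2\kappa)}\le\varepsilon$, and Lemma 1 bounds the expected gap of each run by $5\varepsilon$.

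If $q$ independent events each have probability at most $1/16$, a majority of them occurs with probability at most $2^q16^{-q/2}=2^{-q}$. Call an output *good* if its gap is at most $80\varepsilon$. By Markov's inequality, most outputs are good, except with probability $2^{-q}$.

Condition on the outputs. Compare a good output $v$ with an output $v'$ of gap $H>512\varepsilon$. Then

$$F(v')-F(v)\ge3H/4,\qquad\|v-v'\|^2\le8H/\mu.$$

Each block estimate is a noisy Riemann sum. Its bias is at most $L\|v-v'\|^2/M\le H/4$, and its variance is at most $\mu\varepsilon\|v-v'\|^2\le8\varepsilon H$. By Chebyshev's inequality, it fails to have the correct sign with probability at most $32\varepsilon/H\le1/16$. So $v$ wins except with probability $2^{-q}$.

Outside an event of probability $(1+q^2)2^{-q}\le C\ell^{-3}$, every such $v'$ therefore has at most $(q-3)/2$ wins. The winner has at least $(q-1)/2$ wins. ∎

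The last two lemmas use the following facts. For a proper active team of size $s$, the point $u_S$ has conditional mean $\vartheta^b$ given $\mathcal F_b$, and conditional variance at most $\sigma^2/(sm_b)$. All proposals are $\mathcal F_b$-measurable. Every $y\in\mathcal K_\ell$ satisfies

$$\|y-\vartheta^b\|\le2r_\ell+\kappa(r_\ell+X_\ell)\le3\kappa(r_\ell+X_\ell).\tag{12}$$

In both lemmas, sums run over the stages $b\le B$ in which $S$ is active.

**Lemma 4 (Weights).** *For every proper team $S$, slot $a$ and $B$,*

$$\mathbb E\sum_b\big[\phi_b(y_S)-\phi_b(p_a)\big]\le CA.$$

*Proof.* Let $\lambda=s/(8\sigma^2)$ and $d_a=p_a-y_S$, so that $\|d_a\|\le2r_\ell$. Conditionally on $\mathcal F_b$,

$$\mathbb E\xi_a=\frac{2\lambda}{\mu}\big[\phi_b(y_S)-\phi_b(p_a)\big]+\frac{\lambda m_b}2\|d_a\|^2,\qquad \mathrm{Var}\,\xi_a\le\frac{\lambda m_b}{2}\|d_a\|^2 .$$

By (12), $(\mathbb E\xi_a)^2\le h_b:=\big(14\lambda m_b\kappa r_\ell(r_\ell+X_\ell)\big)^2$.

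For all real $\xi$,

$$\ln\big(1+\max\{\xi,-\tfrac12\}\big)\ge\xi-\xi^2,\qquad\max\{\xi,-\tfrac12\}\le\xi+\xi^2/2.$$

By the first inequality, the logarithm of the multiplier of slot $a$ has conditional mean at least $\frac{2\lambda}\mu[\phi_b(y_S)-\phi_b(p_a)]-h_b$.

Let $Z$ be the normalizing constant. Since $\sum_a\pi_S(a)d_a=0$, we have

$$\sum_a\pi_S(a)\xi_a=-\frac{\lambda m_b}2\sum_a\pi_S(a)\|d_a\|^2.$$

The second inequality and $\ln Z\le Z-1$ therefore give $\mathbb E[\ln Z\mid\mathcal F_b]\le h_b/2$.

The weight $\pi_S(a)$ is initially at least $\Lambda^{-2s}$ and never exceeds one. Summing the increments of its logarithm gives

$$\mathbb E\sum_b\big[\phi_b(y_S)-\phi_b(p_a)\big]\le\frac{\mu}{2\lambda}\Big(2s\ln\Lambda+\frac32\sum_b\mathbb Eh_b\Big).$$

The first term equals $8\delta^2\ln\Lambda/\mu$. Since $m_b^2r_\ell^2=\sigma^2\ell$ and $s\le\ell$, the second is at most

$$C\mu\kappa^2\sum_\ell\ell^24^\ell\,\mathbb E(r_\ell+X_\ell)^2.$$

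By Lemma 2, this is at most $CA$. ∎

**Lemma 5 (Anchor).** *For every proper team $S$ of size $s$ and every $B$,*

$$\mathbb E\sum_b\big[\phi_b(z_S)-\phi_b(w^*)\big]\le\frac{\delta^2}{2\mu s}\ln N_{B+1}+CA.$$

*Proof.* Let $\nu_b=m_b/N_{b+1}$. Let $\Phi_b=N_b\|z_S-w^*\|^2$, evaluated before stage $b$ and before any projection at the start of an epoch. In epoch $\ell$, we have $16^{\ell-1}\le N_{b+1}\le2\cdot16^\ell$, so $m_b\nu_b\le16$.

Write $z$ for the anchor used in stage $b$, and $\vartheta=\vartheta^b$. Expanding the square gives

$$N_{b+1}\|z+\nu_b(\vartheta-z)-w^*\|^2=N_b\|z-w^*\|^2+m_b\|\vartheta-w^*\|^2-m_b(1-\nu_b)\|z-\vartheta\|^2 .$$

Define

$$W_b=m_b\big(\|z-\vartheta\|^2-\|w^*-\vartheta\|^2\big)+\Phi_{b+1}-\Phi_b .$$

The event $\{X_\ell\le r_\ell\}$ is determined before epoch $\ell$. On it, $w^*\in\mathcal K_\ell$, so projections do not increase the distance to $w^*$. The identity above, the variance bound and (12) then give

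$$\mathbb E[W_b\mid\mathcal F_b]\le\frac{\nu_b\sigma^2}{s}+m_b\nu_b\|z-\vartheta\|^2\le\frac{\nu_b\sigma^2}{s}+C\kappa^2(r_\ell+X_\ell)^2 .$$

On the complementary event, the anchor still stays in $\mathcal K_\ell$. By (12) and telescoping, the sum of $W_b$ over any initial part of the epoch is then at most $C\kappa^216^\ell X_\ell^2$.

If $S$ becomes active in epoch $\ell$, its initial potential has mean at most $2\cdot16^\ell\,\mathbb EX_\ell^2$. Sum over the stages, use $\sum_b\nu_b\le\ln N_{B+1}$, and apply Lemma 2. This gives

$$\mathbb E\sum_bm_b\big(\|z-\vartheta\|^2-\|w^*-\vartheta\|^2\big)\le\frac{\sigma^2}{s}\ln N_{B+1}+C\kappa^2(\sigma^2+\kappa^2R^2).$$

Multiplying by $\mu/2$ completes the proof. ∎
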